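# A Short Convergence Proof for Inexact Spectral Projected Gradient Methods on Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the global convergence theorem of Birgin, Martínez and Raydan for their nonmonotone Inexact Variable Metric method. The method minimizes a continuously differentiable function on a closed convex set, using uniformly bounded and uniformly positive definite metrics. The theorem says that all limit points are stationary if the initial level set is bounded. The nonmonotone line search is handled by one scalar inequality: after scaling, the gap between a fixed reference value and the current function value is at least the square of the previous gap. No subsequence is extracted other than the one that defines the limit point. A few more lines remove the assumption on the level set.

**Key words:** Convex constraints, inexact projection, spectral projected gradient, nonmonotone line search, global convergence.

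**AMS Subject Classification:** 65K05, 90C30.

## 1 Introduction

This note concerns the problem

$$\text{Minimize } f(x) \quad \text{subject to} \quad x\in\Omega. \tag{1}$$

Here and below, $\Omega\subset\mathbb{R}^n$ is nonempty, closed and convex, and $f$ is of class $C^1$ on an open neighborhood of $\Omega$.

Birgin, Martínez and Raydan [2] extended their Spectral Projected Gradient (SPG) method [1] to feasible sets onto which one can project only approximately. Their main result [2, Theorem 2.1] states that, if the initial level set is bounded, a general variable metric algorithm can stop or accumulate only at stationary points. The difficulty comes from the line search of Grippo, Lampariello and Lucidi [3], which compares a trial value with the largest of the last $M$ function values. This reference value, denoted $F_k$, may stay unchanged even when the step is long.

Three ways of dealing with this difficulty for $C^1$ functions are known to us.

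- The proof in [2] takes eleven lemmas. It first treats the iterations that produce the largest value in each block of $M$. It then carries stationarity forward to the other iterations by induction, extracting subsequences of points, directions and matrices along the way.
- The argument of [3] starts from an index $\ell(k)$ at which $F_k$ is attained. It proves two limit relations at the indices $\ell(k)-j$ by simultaneous induction on $j$, and then covers the remaining iterations by these shifted sequences. It is used for composite problems by Kanzow and Mehlitz [5], and remains in use in recent nonsmooth analyses [4, Proposition 4.1], [6, Lemma 3.7].
- Olikier and Waldspurger [7, Section 5.2] give the shortest of the three arguments, for a projected gradient method with exact projections. They pass to subsequences along which the successors of a convergent subsequence also converge, and compare the values of $f$ at the limits. They do not need a bounded level set.

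We replace these limiting arguments by a direct estimate. If the level set is bounded, there is $\kappa>0$ such that

$$F_k-F_{k+M}\ \ge\ \kappa\,\|x_{k+1}-x_k\|^{2^M}\quad\text{for all } k. \tag{2}$$

Since $\{F_k\}$ converges, the steps tend to zero, and the proof ends as it would for a monotone method. There are no maximizing indices to follow, no auxiliary subsequences or limit points, and no arguments by contradiction. The memory of the line search only requires us to square a number $M-1$ times.

The closest precedent for (2) is due to Jia and Wang [4, Proposition 5.1]. For a proximal gradient method with locally Lipschitz gradient, they obtain a local version with exponent $2$, from a linear recursion for the same gaps that we use. They derive it after the induction of [3], as a tool for a Kurdyka–Łojasiewicz analysis. Their assumption on the gradient is not available in [2]. Our observation is that a bound on the gradient already gives a quadratic recursion, and that this is enough to prove the theorem. The remaining ingredients are standard, and we prove them as well.

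Section 2 contains the algorithm and the complete proof. Section 3 removes the assumption on the level set, and Section 4 closes with some comments.

## 2 The model algorithm and its global convergence

We write $g=\nabla f$ and $g_k=g(x_k)$, and use $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. A point $x\in\Omega$ is *stationary* for (1) when $g(x)^Td\ge0$ whenever $x+d\in\Omega$.

Given $L\ge 1$, let $\mathcal B$ consist of the (symmetric) positive definite $n\times n$ matrices $B$ with $\|B\|\le L$ and $\|B^{-1}\|\le L$. We use only the bounds

$$\frac1L\|d\|^2\le d^TBd\le L\|d\|^2\qquad\forall\, B\in\mathcal B,\ d\in\mathbb{R}^n. \tag{3}$$

The following is Algorithm 2.1 of [2].

**Algorithm 2.1: Inexact Variable Metric Method**

The data are $\eta\in(0,1]$, $\gamma\in(0,1)$, $0<\sigma_1<\sigma_2<1$, an integer $M\ge1$ and a point $x_0\in\Omega$. Iteration $k=0,1,2,\dots$ uses an arbitrary matrix $B_k\in\mathcal B$.

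**Step 1.** *Direction*

Let $\bar d_k$ minimize $Q_k(d)=\frac12d^TB_kd+g_k^Td$ subject to $x_k+d\in\Omega$. Take any $d_k$ with

$$x_k+d_k\in\Omega\quad\text{and}\quad Q_k(d_k)\le\eta\,Q_k(\bar d_k). \tag{4}$$

Stop if $d_k=0$.

**Step 2.** *Line search*

Put $F_k=\max\{f(x_i)\mid \max\{0,k-M+1\}\le i\le k\}$. Starting from $\alpha=1$, replace $\alpha$ by any number in $[\sigma_1\alpha,\sigma_2\alpha]$ as long as the test

$$f(x_k+\alpha d_k)\le F_k+\gamma\alpha\, g_k^Td_k \tag{5}$$

fails. Call the accepted value $\alpha_k$, and put $x_{k+1}=x_k+\alpha_kd_k$.

**Lemma 2.1.** *Every iteration can be carried out, and all trial points lie in $\Omega$. The directions satisfy*

$$\frac1{2L}\|d_k\|^2+g_k^Td_k\le\eta\Big(g_k^T(z-x_k)+\frac L2\|z-x_k\|^2\Big)\qquad\forall\,z\in\Omega \tag{6}$$

*and*

$$\|d_k\|^2\le-2L\,g_k^Td_k. \tag{7}$$

*If $d_k\neq0$ then, with $c=\gamma/(2L)$,*

$$c\,\|x_{k+1}-x_k\|^2\le F_k-f(x_{k+1})\qquad\text{and}\qquad F_{k+1}\le F_k. \tag{8}$$

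*Proof.* Let $x_k\in\Omega$. The minimizer $\bar d_k$ exists by strong convexity, and it satisfies (4) because $Q_k(\bar d_k)\le Q_k(0)=0$. For any $d_k$ satisfying (4) and any $z\in\Omega$ we have $Q_k(d_k)\le\eta\,Q_k(z-x_k)$. By (3) this gives (6), and the choice $z=x_k$ gives (7).

Let $d_k\ne0$. The trial points lie in $\Omega$ by convexity. Since $g_k^Td_k<0$ and $F_k\ge f(x_k)$, the test (5) holds for all small $\alpha>0$, so the line search ends. By (5), (7) and $\alpha_k\le1$,

$$F_k-f(x_{k+1})\ge c\,\alpha_k\|d_k\|^2\ge c\,\|x_{k+1}-x_k\|^2 .$$

In particular, $F_{k+1}\le\max\{F_k,f(x_{k+1})\}=F_k$. □

**Theorem 2.1** (Birgin, Martínez and Raydan [2]). *Let the set $\{x\in\Omega\mid f(x)\le f(x_0)\}$ be bounded. If Algorithm 2.1 stops, its last iterate is stationary. If it does not stop, all limit points of $\{x_k\}$ are stationary.*

We need two lemmas. Both refer to an infinite sequence generated by the algorithm, and neither uses the assumption on the level set.

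**Lemma 2.2.** *For every compact convex set $S\subset\Omega$ there is $\kappa>0$ such that*

$$F_k-F_{k+M}\ge\kappa\,\|x_{k+1}-x_k\|^{2^M}$$

*whenever $x_{k+1},\dots,x_{k+M}\in S$.*

*Proof.* Choose $G>0$ such that $\|g(x)\|\le G$ and $f(x_0)-f(x)\le G$ for all $x\in S$, and put $C=2G+2G^2/c$. For $k$ as in the statement, define the gaps

$$u_j=F_k-f(x_{k+j}),\qquad j=1,\dots,M.$$

Since $F_{k+j-1}\le F_k\le F_0=f(x_0)$, it follows from (8) that

$$c\,\|x_{k+j}-x_{k+j-1}\|^2\le u_j\le G. \tag{9}$$

For $j<M$, the mean value theorem gives $u_j\le u_{j+1}+G\|x_{k+j+1}-x_{k+j}\|$. Squaring and using (9),

$$u_j^2\le2u_{j+1}^2+2G^2\|x_{k+j+1}-x_{k+j}\|^2\le C\,u_{j+1}.$$

Thus the numbers $u_1/C,\dots,u_M/C$ lie in $[0,1]$, and each is at least the square of the preceding one. So all of them are at least $(u_1/C)^{2^{M-1}}$. Using (9) with $j=1$, we conclude that

$$F_k-F_{k+M}=\min_{1\le j\le M}u_j\ \ge\ C\Big(\frac cC\,\|x_{k+1}-x_k\|^2\Big)^{2^{M-1}}.$$

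This is the claim, with $\kappa=C(c/C)^{2^{M-1}}$. □

The second lemma is the usual argument on the last rejected step of an Armijo search; compare [2, Lemma 2.7] and [5, Proposition 3.5].

**Lemma 2.3.** *If $K$ is an infinite set of indices such that $\lim_{k\in K}x_k=x_*$ and $\lim_{k\in K}\|x_{k+1}-x_k\|=0$, then $\lim_{k\in K}d_k=0$.*

*Proof.* If $\alpha_k=1$, then $d_k=x_{k+1}-x_k$. So it suffices to consider the indices $k\in K$ with $\alpha_k<1$. For these, the last rejected trial value $t_k$ satisfies $t_k\le\alpha_k/\sigma_1$ and, since $F_k\ge f(x_k)$,

$$f(x_k+t_kd_k)-f(x_k)>\gamma\, t_k\,g_k^Td_k .$$

By the mean value theorem, $g(\xi_k)^Td_k>\gamma\, g_k^Td_k$ for some $\xi_k$ on the segment from $x_k$ to $x_k+t_kd_k$. Hence, by (7),

$$\frac{1-\gamma}{2L}\|d_k\|^2\le-(1-\gamma)\,g_k^Td_k<\big(g(\xi_k)-g_k\big)^Td_k ,$$

and the Cauchy–Schwarz inequality yields

$$\|d_k\|\le\frac{2L}{1-\gamma}\,\|g(\xi_k)-g_k\|.$$

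Since $\|\xi_k-x_k\|\le\|x_{k+1}-x_k\|/\sigma_1$, both $\xi_k$ and $x_k$ tend to $x_*\in\Omega$. The right-hand side therefore tends to zero by the continuity of $g$. □

**Proof of Theorem 2.1.** Suppose first that the algorithm does not stop. Since $f(x_k)\le F_k\le f(x_0)$, all iterates lie in the level set, and so in the intersection $S$ of $\Omega$ with a closed ball. The sequence $\{F_k\}$ is nonincreasing and bounded below by $\min_Sf$. Hence $F_k-F_{k+M}\to0$, and Lemma 2.2 gives $\|x_{k+1}-x_k\|\to0$.

Let $x_*=\lim_{k\in K}x_k$ be a limit point. It belongs to the closed set $\Omega$. By Lemma 2.3, $\lim_{k\in K}d_k=0$, so taking limits in (6) along $K$ gives

$$0\le g(x_*)^T(z-x_*)+\frac L2\|z-x_*\|^2\qquad\forall\,z\in\Omega. \tag{10}$$

If instead the algorithm stops at $x_k$, then $d_k=0$, and (6) gives (10) directly with $x_*=x_k$.

In either case, let $x_*+d\in\Omega$ and take $z=x_*+td$ in (10), with $t\in(0,1]$. Dividing by $t$ and letting $t\to0$, we obtain $g(x_*)^Td\ge0$. □

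**Remark.** The spectral choice is $B_k=\lambda_k^{-1}I$ with $0<\lambda_{\min}\le\lambda_k\le\lambda_{\max}$. These matrices belong to $\mathcal B$ for $L=\max\{\lambda_{\max},1/\lambda_{\min}\}$. So the proof covers the Inexact Spectral Projected Gradient method of [2], whatever procedure is used to achieve (4).

## 3 Removing the level set assumption

Lemma 2.2 only requires $M$ consecutive iterates to lie in a fixed compact convex set. This is automatic after a visit near a limit point, as Olikier and Waldspurger [7] observed for their method. Their observation gives the following extension.

**Theorem 3.1.** *For problem (1) and Algorithm 2.1, the conclusions of Theorem 2.1 hold even if the level set is unbounded.*

*Proof.* The case of finite termination did not use the level set. So let the sequence be infinite, and let $x_*=\lim_{k\in K}x_k$. Since $F_k\ge f(x_k)$, the nonincreasing sequence $\{F_k\}$ is bounded below by $f(x_*)$. Hence $F_k-F_{k+M}\to0$.

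By (7), $\|d_i\|\le2L\|g_i\|$, so

$$\|x_{i+1}\|\le\|x_i\|+2L\|g(x_i)\|\qquad\forall\,i.$$

Moreover, $g$ is bounded on bounded subsets of the closed set $\Omega$. Applying this inequality $M$ times, starting from the bounded sequence $\{x_k\}_{k\in K}$, we find a closed ball containing $x_{k+1},\dots,x_{k+M}$ for all $k\in K$. Let $S$ be its intersection with $\Omega$. Lemma 2.2 gives $\lim_{k\in K}\|x_{k+1}-x_k\|=0$. Lemma 2.3 and (6) now give (10), and $x_*$ is stationary as before. □

When the level set is unbounded, the sequence may of course have no limit point.

## 4 Final remarks

The proof gives slightly more than stationarity. If the level set is bounded and the algorithm does not stop, summing (2) yields

$$\sum_{k=0}^\infty\|x_{k+1}-x_k\|^{2^M}\le\frac M\kappa\Big(f(x_0)-\min_{\Omega}f\Big).$$

For $M=1$ we have $\kappa=c$, and this is the familiar bound for monotone methods. We do not claim that the exponent $2^M$ is optimal. Its size plays no role in the convergence theorem.

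Lemma 2.2 uses only (8) and the Lipschitz continuity of $f$ on $S$. It therefore applies to any method with these two properties, regardless of how the steps are computed. It does not cover the discontinuous objective functions allowed in [4, 6].

## References

[1] E. G. Birgin, J. M. Martínez and M. Raydan [2000], Nonmonotone spectral projected gradient methods on convex sets, *SIAM Journal on Optimization* 10, pp. 1196–1211.

[2] E. G. Birgin, J. M. Martínez and M. Raydan [2003], Inexact spectral projected gradient methods on convex sets, *IMA Journal of Numerical Analysis* 23, pp. 539–559. Statement numbers refer to the version of March 26, 2003.

[3] L. Grippo, F. Lampariello and S. Lucidi [1986], A nonmonotone line search technique for Newton's method, *SIAM Journal on Numerical Analysis* 23, pp. 707–716.

[4] X. Jia and K. Wang [2027], Convergence theory of Grippo-type nonmonotone proximal gradient methods under local Lipschitz continuity and the Kurdyka–Łojasiewicz property, arXiv:2612.50481.

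[5] C. Kanzow and P. Mehlitz [2022], Convergence properties of monotone and nonmonotone proximal gradient methods revisited, *Journal of Optimization Theory and Applications* 195, pp. 624–646. Statement numbers refer to arXiv:2112.01798.

[6] P. Liu, B. Mordukhovich and H. Shen [2026], Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization, arXiv:2612.26320.

[7] G. Olikier and I. Waldspurger [2024], Projected gradient descent accumulates at Bouligand stationary points, arXiv:2403.02530.
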